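# Small transducers for varieties of the form V∗LI

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inference method of García and Ruiz represents a language of $\mathbf V*\mathbf{LI}$ as the cascade product of an automaton with monoid in $\mathbf V$ and a sliding-window transducer. This transducer can be exponentially larger than the syntactic semigroup of the language. We ask how small a locally trivial transducer can be if it is chosen to suit the language. For non-trivial $\mathbf V$ and a syntactic semigroup of order $s\ge2$, we replace the window by a definite transducer with $s^{O(\log s)}$ states, without enlarging the other factor. For languages with an $n$-state automaton, the worst case lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n^2\log n)}$, unless $\mathbf V$ is trivial or already recognizes all the languages of $\mathbf V*\mathbf{LI}$. We also exhibit strictly locally testable targets for which the method, with the one-state or the zero-reversible base learner, needs samples of size superpolynomial in $n$, whatever locally trivial transducer it uses.

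*Keywords:* Grammatical inference; Varieties of languages; Delay theorem; State complexity

## 1. Introduction

Several families of regular languages that can be inferred from positive data are defined by looking at words through a window of fixed length. García and Ruiz [6] turned this observation into a general method for the varieties $\mathbf V*\mathbf{LI}$. A transducer $\tau_k$ replaces each word of the sample by its sequence of windows of length $k$. An automaton, which we call the *base*, is inferred from the result, and the hypothesis is the cascade product of the base and $\tau_k$.

The transitions of the transducer are the letters of the base, so its size governs the size of the inference problem. The delay theorem of Straubing [14] and Tilson [15] shows that a window of length linear in the order $s$ of the syntactic semigroup always suffices. The resulting transducer has exponentially many states, and no better bound on $k$ can prevent this. For instance, $\{a^m\}\subseteq\{a,b\}^*$ has a syntactic semigroup of order $m+1$. If $k\le m$, then $a^m$ and $a^{m+1}$ have the same windows, so a base that only records which windows occur needs a $\tau_k$ with more than $2^m$ states.

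The algebra does not single out $\tau_k$: any transducer with a locally trivial semigroup keeps the cascade product inside $\mathbf V*\mathbf{LI}$. Our aim is to find out how small such a transducer can be for a given language. We obtain three results.

- For non-trivial $\mathbf V$, the window can be replaced by a definite transducer with $s^{O(\log s)}$ states and a semigroup of order $s^{O(\log s)}$. The transducer depends on the syntactic morphism but not on $\mathbf V$ or $k$, and the base keeps its set of states (Theorem 8 and Corollary 9). This lowers the size of the definite factor in the delay theorem from exponential to quasi-polynomial.
- In terms of the number $n$ of states of the minimal automaton, there are three cases. One state suffices if $\mathbf V$ recognizes all the languages of $\mathbf V*\mathbf{LI}$. Exactly $n$ are needed if $\mathbf V$ is trivial. For every other variety, the worst case is between $2^{\Omega(\sqrt n)}$ and $2^{O(n^2\log n)}$ (Theorem 13).
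- Some strictly locally testable languages need $2^{\Omega((n/\log n)^{1/3})}$ transducer states whenever the base is reversible. The one-state and zero-reversible base learners then need samples of that size (Theorem 14).

The earlier work we know of measures the length of the window. This is so for the delay theorem, for its extension to separation and covering [12], and for the results on the order of local testability [8,16]. Small summaries of a sliding window are studied in [5], for the different task of testing whether the window belongs to a given language. Theorem 14 is related to the completion of local automata. Montalbano [10] decides when a deterministic local automaton can be completed without new states. Béal, Lombardy and Perrin [2] embed every irreducible local automaton in a complete one, which need not be deterministic.

Our construction uses two known ideas. Inserting long idempotent factors at locally determined positions comes from the proofs of the delay theorem [12,14,15]. Cutting a sequence by local comparisons, and repeating the operation on the resulting blocks, is the locally consistent parsing of string algorithms [3,9,13]. Here we compare blocks by their values in the semigroup, so that the blocks themselves are never stored.

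## 2. Definitions and notation

We refer to [4] for the basic facts about semigroups and varieties.

### 2.1. Languages and automata

Automata are finite and deterministic, and have one initial state. They may be partial unless we call them complete. We write $qw$ for the state reached from $q$ with the word $w$, and $u[i]$ for the $i$th letter of $u$. An automaton is *reversible* if every letter induces an injective partial map on its states. In particular, every one-state automaton is reversible.

A language is *strictly locally testable* if, for some $k$, its words of length at least $k-1$ are specified by three sets: the permitted prefixes of length $k-1$, the permitted suffixes of length $k-1$, and the permitted segments of length $k$.

**Definition 1.** A *transducer* is a complete automaton $T=(P,A,p_0)$ all of whose states are accessible. Its output on a word is the list of transitions used:
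$$\sigma_T(a_1\cdots a_t)=(p_0,a_1)(p_0a_1,a_2)\cdots(p_0a_1\cdots a_{t-1},a_t).$$
A *base* for $T$ is an automaton $\mathcal B=(Q,P\times A,q_0)$. The *cascade product* $\mathcal B*T$ has states $Q\times P$, initial state $(q_0,p_0)$ and transitions $(q,p)a=(q(p,a),pa)$. It *recognizes* $L$ if it accepts $L$ for some choice of final states.

Any other output function on the transitions of $T$ gives a morphic image of $\sigma_T$, so this convention loses nothing. The transducer $\tau_k$ stores the last $k-1$ letters read, or the whole input if it is shorter. Its transitions are called *windows*.

A transducer is *definite* if there is a constant $K\ge1$ such that $p_0yz=p_0z$ whenever $|z|\ge K$. It is *locally trivial* if there is a constant $K\ge1$ such that
$$p_0xyz=p_0xz\qquad\text{whenever } |x|,|z|\ge K. \tag{1}$$
These conditions say that its transition semigroup lies in $\mathbf D$ and in $\mathbf{LI}$, respectively. The first implies the second.

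### 2.2. Semigroups and varieties

For a finite semigroup $S$, we denote by $S^1$ the result of adjoining a *new* identity, even if $S$ already has one. The idempotent power of $x$ is $x^\omega$. We have $x^m=x^mx^\omega$ for $m\ge|S|$. We denote by $I(S)$ the ideal generated by the idempotents of $S$.

Throughout, $\mathbf V$ is a variety of finite monoids. A *$\mathbf V$-base* is a complete base whose transition monoid is in $\mathbf V$. A language *belongs to* $\mathbf V*\mathbf{LI}$ if its syntactic semigroup does, and these languages are closed under Boolean operations. For the variety $\mathbf J_1$ of idempotent and commutative monoids, they are the locally testable languages.

**Theorem 2** (Straubing [14]; see also [6, Section 3]). *Let $\mathbf V$ be non-trivial. A language belongs to $\mathbf V*\mathbf{LI}$ if and only if it is recognized by $\mathcal B*\tau_k$ for some $k$ and some $\mathbf V$-base $\mathcal B$.*

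For $L$ in $\mathbf V*\mathbf{LI}$, let $t_{\mathbf V}(L)$ be the least number of states of a locally trivial transducer $T$ such that $\mathcal B*T$ recognizes $L$ for some $\mathbf V$-base $\mathcal B$.

### 2.3. Inference

The method of [6] can be run with any transducer $T$. Given a finite sample $X\subseteq L$, a base learner receives $\sigma_T(X)$ and returns an automaton $\mathcal B$. The hypothesis is $\mathcal B*T$, with the states reached by the words of $X$ as final states.

We consider two of the base learners used in [6]. The *one-state learner* returns one state with a loop for each letter it has seen. With $T=\tau_k$ it infers strictly locally testable languages, as in [7]. The *zero-reversible learner* is Angluin's algorithm [1]. Both return a reversible automaton with no transition on letters absent from $\sigma_T(X)$.

## 3. The general method

Let $S$ be a semigroup of order $s$. We fix an arbitrary linear order on $S$, unrelated to the product, and put $I=I(S)$ and $g=(s+1)^2$.

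### 3.1. The grouping machine

**Definition 3.** Let $x_1,x_2,\ldots$ be a sequence of elements of $S$. A position $t$ is

- a *turn* if $t\ge3$ and $x_{t-2}\ge x_{t-1}<x_t$;
- a *plateau* if $t\ge s+2$ and $x_{t-s-1}=\cdots=x_t$.

Turns and plateaus are called *cuts*. The *grouping machine* reads the sequence and emits one element at each cut $t$. If $t'$ is the preceding cut, or $0$ if there is none, this element is
$$x_{t'+1}\cdots x_t\quad\text{if } t-t'\ge2,\qquad\qquad x_{t-1}^{\omega}x_t\quad\text{if } t-t'=1.$$
The *remainder* is the product in $S^1$ of the inputs after the last cut, or of all the inputs if there has been no cut.

For example, let $S=\{x,y\}$ with $x<y$. The sequence $y,x,y,y,y,y,y,x,y$ has turns at positions $3$ and $9$, and plateaus at $6$ and $7$. The machine emits the four products $yxy$, $y^3$, $y^\omega y$ and $xy$.

**Proposition 4.** *The grouping machine has the following properties.*

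1. *At every moment, the product of the inputs equals the product of the outputs times the remainder.*
2. *Every output lies in $I$ or is a product of at least two inputs.*
3. *Any $g$ consecutive positions contain a cut.*
4. *It can be implemented with at most $2(s+1)^3$ states, in such a way that the state after at least $2g$ inputs depends only on the last $2g$ of them.*

**Proof.** (1) By induction on the cuts, it suffices to consider two consecutive cuts $t-1$ and $t$. Every cut $t$ satisfies $x_{t-2}\ge x_{t-1}$, so $t-1$ is not a turn. Hence it is a plateau, and the product $x_1\cdots x_{t-1}$ ends with $x_{t-1}^{s+2}$. Multiplying it on the right by $x_{t-1}^\omega$ does not change it.

(2) This follows from the definition.

(3) Consider a stretch of positions without cuts. As it has no turn, its elements first increase strictly and from then on never increase. There are at most $s-1$ increasing steps. The non-increasing part consists of at most $s$ constant runs, each of length at most $s+1$. The stretch therefore has length at most $s-1+s(s+1)<g$.

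(4) Besides the initial state we use the states $(x,c,\rho,\pi)$, where

- $x$ is the last input;
- the bit $c$ says whether the input before $x$ exists and is at least $x$;
- $\rho$ is the length of the last constant run, truncated at $s+2$;
- $\pi$ is the remainder.

A new input $x'$ makes a cut exactly when $c$ holds and $x<x'$, or when $x'=x$ and $\rho\ge s+1$. The output is then $\pi x'$ if $\pi\ne1$, and $x^\omega x'$ if $\pi=1$. All four components can be updated from $x'$, and there are at most $1+2s(s+2)(s+1)\le2(s+1)^3$ states.

Since $s+2\le g$, the last $2g$ inputs determine $x$, $c$, $\rho$ and the cuts among the last $g$ positions. By (3) there is such a cut, so they also determine $\pi$. $\square$

### 3.2. The transducer of a morphism

Let $h:A^+\to S$ be a surjective morphism, extended by $h(\varepsilon)=1$. We call an integer $r\ge1$ *sufficient* if $h(w)\in I$ whenever $|w|\ge2^r$. The following bounds come from the usual pumping argument.

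**Proposition 5.** *The integer $\lceil\log_2(s+1)\rceil$ is sufficient. If $h$ is the transition morphism of a complete automaton with $n$ states, then $n$ is sufficient.*

**Proof.** If $|w|\ge s+1$, then two distinct nonempty prefixes $u$ and $uv$ of $w$ have the same image, so $h(u)=h(u)h(v)^\omega$.

In the second case, let $Q$ be the set of states and let $|w|\ge2^n$. Two distinct nonempty prefixes satisfy $Qu=Quv$. Then $v$ permutes $Qu$, and again $h(u)=h(u)h(v)^\omega$.

In both cases $h(u)\in I$, and hence $h(w)\in I$. $\square$

**Definition 6.** Let $r$ be the least sufficient integer. We connect $r$ grouping machines in series, followed by a register whose initial value is $1$. On reading a letter $a$, the first machine receives $h(a)$. Any output of a machine is passed at once to the next one, and any output of the last machine overwrites the register. The transducer $T_h$ consists of the accessible states of this device.

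**Proposition 7.** *The transducer $T_h$ has the following properties.*

1. *Suppose that on input $w$ the last machine emits $b_1,\ldots,b_m$, and that machine $j$ ends with remainder $\pi_j$. Then every $b_i$ lies in $I$, and*
$$h(w)=b_1\cdots b_m\,\pi_r\cdots\pi_1 .$$
2. *It is definite.*
3. *It has at most $(s+1)\bigl(2(s+1)^3\bigr)^r$ states.*
4. *Its transition semigroup has at most $(s+1)\bigl(8(s+1)^7\bigr)^r$ elements.*

**Proof.** (1) The formula follows by applying Proposition 4(1) to each machine. By Proposition 4(2) and induction on $j$, every output of machine $j$ lies in the ideal $I$ or is the image of a word of length at least $2^j$. For $j=r$ it lies in $I$ in both cases.

(2) Let $C_j$ be the device formed by the machines $j,\ldots,r$ and the register, with input alphabet $S$. Thus $C_{r+1}$ is the register alone. We show, by descending induction, that there is $K_j$ such that the state of $C_j$ after at least $K_j$ inputs depends only on the last $K_j$ of them.

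Take $K_{r+1}=1$ and $K_j=(K_{j+1}+2)g$. By Proposition 4(4), the last $K_j$ inputs determine the final state of machine $j$ and its outputs during the last $K_{j+1}g$ steps. By Proposition 4(3) there are at least $K_{j+1}$ such outputs, and they determine the state of $C_{j+1}$. The case $j=1$ shows that $T_h$ is definite.

(3) This follows from Proposition 4(4).

(4) Let $f_j$ be the number of transformations of the states of $C_j$ induced by finite input sequences. Clearly $f_{r+1}\le s+1$, so it suffices to prove that $f_j\le8(s+1)^7f_{j+1}$.

Let $u$ be an input sequence for machine $j$. Its *head* is its shortest prefix that consists of $s+2$ equal elements or contains two different elements. If there is no such prefix, the head is $u$ itself. There are at most $1+s(s+2)+s(s+1)(s-1)\le(s+1)^3$ heads.

Suppose that $u$ is longer than its head. After the head, the components $x,c,\rho$ no longer depend on the state in which the machine started, and so neither do the later cuts. Let $u'$ be the part of $u$ after the head, up to and including the next cut, or up to the end if there is none. If $u$ equals its head, let $u'$ be empty. The *record* of $u$ consists of

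- its head;
- the product of $u'$ in $S^1$;
- two bits, saying whether $u'$ has length one and whether it ends at a cut;
- the state reached by machine $j$ on $u$ from its initial state.

There are at most $(s+1)^3\cdot(s+1)\cdot4\cdot2(s+1)^3=8(s+1)^7$ records.

Now start machine $j$ in any state. That state and the head determine the outputs on the head and the state after it, say with remainder $\pi$. This settles the case in which $u'$ is empty. If $u'$ is nonempty and has no cut, there are no more outputs. The final remainder is then $\pi$ times the product of $u'$, and the other components are the recorded ones. If $u'$ ends at a cut, the output there is determined by $\pi$ and the record. From then on the state is independent of the starting state. Hence the final state is the recorded one, and the remaining outputs form a sequence $v$ that depends only on $u$.

Taking $v$ empty in the first two cases, we see that the action of $u$ on $C_j$ is determined by its record and by the action of $v$ on $C_{j+1}$. This proves the inequality. $\square$

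### 3.3. Replacing the window

Given an automaton $\mathcal B$ and a morphism $\theta$ into the words over its alphabet, let $\mathcal B^\theta$ be the automaton with the same states and initial state in which each letter $t$ acts as $\theta(t)$. Its transition monoid is a submonoid of that of $\mathcal B$. It is complete if $\mathcal B$ is complete, and reversible if $\mathcal B$ is reversible.

**Theorem 8.** *Let $L\subseteq A^*$ be the inverse image under $h$ of a subset of $S^1$. If $\mathcal B*\tau_k$ recognizes $L$, then $\mathcal B^\theta*T_h$ recognizes $L$ for some morphism $\theta$.*

**Proof.** Write $T_h=(P,A,p_0)$ and $\sigma=\sigma_{T_h}$. For each $b\in I$ choose words $u_b,e_b,v_b$ such that $h(u_be_bv_b)=b$ and $h(e_b)$ is an idempotent of $S$. Replacing $e_b$ by a power, we may assume that $|e_b|\ge k$. For the initial value $1$ of the register, put $e_1=v_1=\varepsilon$.

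We define a morphism $\psi:(P\times A)^*\to A^*$. If the register holds $b'$ in the state $p$, let
$$\psi(p,a)=\begin{cases}v_{b'}u_be_b&\text{if the last machine emits $b$ during the transition $(p,a)$,}\\ \varepsilon&\text{if it emits nothing.}\end{cases}$$
For a state $p$ with register $b$ and remainders $\pi_1,\ldots,\pi_r$, let $z_p$ be $v_b$ followed by a word with image $\pi_r\cdots\pi_1$. Let $\kappa(p)$ be the state reached by $\tau_k$ on $e_b$.

Suppose that $w$ leads $T_h$ to $p$ and that the last machine emits $b_1,\ldots,b_m$. Then
$$\psi(\sigma(w))=u_{b_1}e_{b_1}\;v_{b_1}u_{b_2}e_{b_2}\cdots v_{b_{m-1}}u_{b_m}e_{b_m},$$
which is the empty word if $m=0$. By Proposition 7(1), the words $w$ and $\psi(\sigma(w))z_p$ have the same image under $h$. Therefore
$$w\in L\iff\psi(\sigma(w))z_p\in L. \tag{2}$$
Moreover, $\psi(\sigma(w))$ is empty or ends with $e_{b_m}$, so it leads $\tau_k$ to $\kappa(p)$.

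Let $\theta(p,a)$ be the list of transitions that $\tau_k$ uses when it reads $\psi(p,a)$ from the state $\kappa(p)$. The last observation gives, by induction on $|w|$,
$$\theta(\sigma(w))=\sigma_{\tau_k}\bigl(\psi(\sigma(w))\bigr).$$
Hence $\mathcal B^\theta*T_h$ reaches $(q,p)$ on $w$ if and only if $\mathcal B*\tau_k$ reaches $(q,\kappa(p))$ on $\psi(\sigma(w))$. If these runs are undefined, then $w\notin L$ by (2).

Give $\mathcal B*\tau_k$ final states for which it accepts $L$, and declare $(q,p)$ final when $z_p$ is accepted from $(q,\kappa(p))$. By (2), the automaton $\mathcal B^\theta*T_h$ accepts $L$. $\square$

**Corollary 9.** *Let $\mathbf V$ be non-trivial and $s\ge2$. The following bounds hold with absolute constants.*

1. *Let $L$ belong to $\mathbf V*\mathbf{LI}$. If its syntactic semigroup has order $s$ and its minimal complete automaton has $n$ states, then*
$$t_{\mathbf V}(L)\le s^{O(\log s)}\qquad\text{and}\qquad t_{\mathbf V}(L)\le2^{O(n^2\log n)}.$$
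2. *For every semigroup $S$ of order $s$ there is a definite transformation semigroup $\mathcal X$, independent of $\mathbf V$ and with $s^{O(\log s)}$ states and elements, such that $S\in\mathbf V*\mathbf{LI}$ if and only if $S$ divides a wreath product $M\circ\mathcal X$ with $M\in\mathbf V$.*

**Proof.** (1) Apply Theorems 2 and 8 to the syntactic morphism. The bounds follow from Propositions 5 and 7 and the inequality $s\le n^n$.

(2) Take $A=S$, let $h$ be the evaluation morphism, and let $\mathcal X$ be the transformation semigroup of $T_h$. Suppose that $S\in\mathbf V*\mathbf{LI}$. Then each language $h^{-1}(x)$ is recognized by the cascade product of a $\mathbf V$-base and $T_h$. Take as a common base the direct product $M$ of their transition monoids, acting on itself. The state that the cascade product reaches on $w$ now determines $h(w)$. Hence $S$ is a quotient of its transition semigroup, which is a subsemigroup of $M\circ\mathcal X$. The converse holds because $\mathbf D\subseteq\mathbf{LI}$. $\square$

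**Corollary 10.** *Let $L\subseteq A^*$ be strictly locally testable, with syntactic morphism $h$ onto a semigroup of order $s\ge2$. There is a set $X_0\subseteq L$ of total length at most $|A|\,s^{O(\log s)}$ such that the method, with the transducer $T_h$ and the one-state learner, outputs $L$ on every finite sample $X$ with $X_0\subseteq X\subseteq L$.*

**Proof.** For some $k$, the language $L$ is recognized by $\mathcal B*\tau_k$, where $\mathcal B$ is the one-state base that permits the windows occurring in $L$. By Theorem 8, $L$ is accepted by an automaton obtained from $T_h$ by deleting transitions.

Every hypothesis is a subautomaton of this one. It accepts $L$ as soon as the sample uses all the transitions and final states used by words of $L$. If $T_h$ has $N$ states, at most $(|A|+1)N$ words of length at most $2N$ achieve this. $\square$

## 4. Examples

We now construct languages with small automata that need large transducers. Each family uses a fixed alphabet. In every proof, $T=(P,A,p_0)$ is a locally trivial transducer and $K$ is its constant in (1).

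### 4.1. Smallest transducer when the base is a group

**Proposition 11.** *Let $\mathbf V$ be a variety of groups containing $\mathbb Z_\ell$ for a prime $\ell$, and let $m=\ell^d$ with $d\ge1$. There is a language $L$ of $\mathbf V*\mathbf{LI}$ over three letters, accepted by an automaton with $O(m^2)$ states, such that $t_{\mathbf V}(L)\ge2^m$.*

**Proof.** Let $A=\{0,1,\#\}$. For $w\in A^*$, let $\nu(w)\in\mathbb Z_\ell^d$ have as its $j$th coordinate the number of occurrences in $w$ of segments from $\#\{0,1\}^{j-1}1$. Index the positions of a word of length $m$ by the elements of $\mathbb Z_\ell^d$. Let $L$ consist of the words $w$ that end with $\#cu$, where $c\in\{0,1\}^d$, $u\in\{0,1\}^m$ and $u[\nu(w)]=1$.

The group $\mathbb Z_\ell^d$ computes $\nu$ from the windows of length $d+m+2$, so $L$ belongs to $\mathbf V*\mathbf{LI}$. The value of $\nu$ does not change while $u$ is read. An automaton for $L$ therefore needs to store only $\nu$, one bit of $u$, and the distance from the last $\#$, truncated at $d+m+1$. This takes $O(m^2)$ states.

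Suppose that $\mathcal B*T$ recognizes $L$ for a $\mathbf V$-base $\mathcal B$. Put $x=\#^K$, and for $u\in\{0,1\}^m$ put
$$\beta_u=\#0^du,\qquad p(u)=p_0x\beta_u^K.$$
By (1), $p_0xy\beta_u^K=p(u)$ for every word $y$. In particular, $\beta_u$ labels a loop at $p(u)$. Appending $\beta_u$ to a word does not change $\nu$.

Assume that $p(u)=p(u')$ for some $u\ne u'$, say with $u[i]=1$ and $u'[i]=0$. Choose a product $y$ of words $\#0^{j-1}1$ with $\nu(xy)=i$. The word $z=xy\beta_u^K$ belongs to $L$ and leads $T$ to $p(u)$. The loop $\beta_{u'}$ at this state induces a permutation of the base, of some order $e\ge1$. Thus $z$ and $z\beta_{u'}^e$ reach the same state of $\mathcal B*T$, although $z\beta_{u'}^e\notin L$. This contradiction shows that the $2^m$ states $p(u)$ are distinct. $\square$

### 4.2. Smallest transducer when the variety contains $\mathbf J_1$

**Proposition 12.** *Let $\mathbf J_1\subseteq\mathbf V$, and suppose that some language $R\subseteq\Gamma^*$ of $\mathbf V*\mathbf{LI}$ is not recognized by any monoid of $\mathbf V$. For every $m\ge1$ there is a language $L$ of $\mathbf V*\mathbf{LI}$ over $|\Gamma|+4$ letters, accepted by an automaton with $O(m^2)$ states, such that*
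$$t_{\mathbf V}(L)\ge(1+1/|\Gamma|)^m.$$
*The implied constant depends only on $R$.*

**Proof.** Take new letters $\diamond,0,1,\#$ and put $\Delta=\Gamma\cup\{\diamond\}$. Let $L$ consist of the words
$$0^j1^i\#u_1\cdots\#u_t\qquad(j,t\ge0,\ \ 1\le i\le m,\ \ u_1,\ldots,u_t\in\Delta^m)$$
such that $u_1[i]\cdots u_t[i]\in\diamond^*R$. An automaton for $L$ stores $i$, the position in the current block $u_t$, and a state of an automaton for $\diamond^*R$. It has $O(m^2)$ states.

We first check that $L$ belongs to $\mathbf V*\mathbf{LI}$. For fixed $i$, let $F_i$ be the set of words of the displayed form with $u_1[i]\cdots u_t[i]\in\diamond^*\Gamma^*$. It is locally testable, so it belongs to $\mathbf V*\mathbf{LI}$.

By Theorem 2, $R$ is recognized by $\mathcal B_0*\tau_k$ for some $\mathbf V$-base $\mathcal B_0$. We let the windows of length $(k+1)(m+1)$ over the new alphabet act on the states of $\mathcal B_0$ as follows. Suppose that a window occurring in $F_i$ ends at position $i$ of a block, with a letter of $\Gamma$. It also displays position $i$ of the preceding $k-1$ blocks, as far as they exist. After deleting $\diamond$, these letters form a window of $\tau_k$, and the long window acts as this one does. All other windows act as the identity.

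This defines a $\mathbf V$-base. On a word of $F_i$, the state of the resulting cascade product determines the state reached by $\mathcal B_0*\tau_k$ on $u_1[i]\cdots u_t[i]$ with the letters $\diamond$ deleted. Hence $L\cap F_i$ belongs to $\mathbf V*\mathbf{LI}$, and so does the union $L$ of these languages.

Now suppose that $\mathcal B*T$ recognizes $L$, where $\mathcal B$ is a $\mathbf V$-base and $|P|<(|\Delta|/|\Gamma|)^m$. For $u\in\Delta^m$ put $p(u)=p_00^K(\#u)^K$. By (1), $\#u$ labels a loop at $p(u)$. There is a state $p$ such that the set $U=\{u:p(u)=p\}$ has more than $|\Gamma|^m=(|\Delta|-1)^m$ elements. Consequently, at some position $i$ the words of $U$ take all the values in $\Delta$. For each $\delta\in\Delta$ choose $u_\delta\in U$ with $u_\delta[i]=\delta$.

By (1), the word $z=0^K1^i(\#u_\diamond)^K$ leads $T$ to $p$. For $\gamma_1,\ldots,\gamma_t\in\Gamma$ we have
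$$\gamma_1\cdots\gamma_t\in R\iff z\,\#u_{\gamma_1}\cdots\#u_{\gamma_t}\in L.$$
Each $\#u_\gamma$ labels a loop at $p$, and this loop induces a fixed transformation of the states of $\mathcal B$. The morphism that sends $\gamma$ to this transformation recognizes $R$. This contradicts the choice of $R$. $\square$

### 4.3. Smallest transducer for an arbitrary variety

Let $t_{\mathbf V}(n)$ be the maximum of $t_{\mathbf V}(L)$ over the languages of $\mathbf V*\mathbf{LI}$, on any alphabet, accepted by a complete automaton with at most $n$ states.

**Theorem 13.** *Every variety $\mathbf V$ of finite monoids falls under exactly one of the following cases.*

1. *Every language of $\mathbf V*\mathbf{LI}$ is recognized by a monoid of $\mathbf V$. Then $t_{\mathbf V}(n)=1$.*
2. *The variety $\mathbf V$ is trivial. Then $t_{\mathbf V}(L)$ is the number of states of the minimal complete automaton of $L$.*
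3. *Neither condition holds. Then*
$$2^{\Omega(\sqrt n)}\le t_{\mathbf V}(n)\le2^{O(n^2\log n)}.$$
*The lower bound holds over a fixed alphabet. This alphabet and the implied constant in the lower bound depend on $\mathbf V$.*

**Proof.** In the first case the one-state transducer suffices.

The trivial variety does not fall under the first case, since finite languages belong to $\mathbf{LI}$. With a trivial base the transducer itself must recognize $L$, and the minimal automaton of a language of $\mathbf{LI}$ is locally trivial. This gives the second case.

In the third case, the upper bound is Corollary 9. If $\mathbf V$ consists of groups, it contains a group of prime order and Proposition 11 applies. Otherwise some monoid of $\mathbf V$ has an idempotent other than its identity. Then $\mathbf J_1\subseteq\mathbf V$ and Proposition 12 applies. In both propositions $m$ can be taken of order $\sqrt n$. $\square$

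The variety of aperiodic monoids falls under the first case. The varieties $\mathbf J_1$, $\mathbf R_1$, $\mathbf J$, $\mathbf R$ and $\mathbf G_{\mathrm{com}}$ used in [6] fall under the third, because the syntactic monoid of $\{a,b\}^*a$ is neither $\mathcal R$-trivial nor a group.

### 4.4. Smallest transducer for a strictly locally testable language

In the preceding examples, membership depends on an index that may have been fixed arbitrarily far in the past. A strictly locally testable language has no such memory, so a different argument is needed. We use the chain of equivalences that Perles, Rabin and Shamir [11] associate with a definite automaton.

**Theorem 14.** *Let $m=2^d\ge4$. There is a strictly locally testable language $L$ over four letters, accepted by an automaton with $O(m^3\log m)$ states, such that the following holds for every locally trivial transducer $T$.*

1. *If $\mathcal B*T$ recognizes $L$ and $\mathcal B$ is reversible, then the words of $L$ reach more than $2^{m/2}$ states of $T$.*
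2. *If the method outputs $L$ using $T$ and either the one-state or the zero-reversible learner, then the sample has total length at least $2^{m/2}$.*

**Proof.** Write $[m]=\{1,\ldots,m\}$, and encode its elements bijectively by binary words $\langle i\rangle$ of length $d$. The alphabet is $\{0,1,\#,\flat\}$. A *block* is either the letter $\flat$ or a word
$$\beta(i,f)=\#\langle i\rangle\langle f(1)\rangle\cdots\langle f(m)\rangle,\qquad i\in[m],\quad f:[m]\to[m].$$
Blocks act partially on $[m]^2$. The block $\flat$ sends every pair to $(1,1)$. The block $\beta(i,f)$ is defined only on the pairs with first coordinate $i$, and
$$(i,b)\,\beta(i,f)=(b,f(b)).$$
Let $L$ be the set of products of blocks whose action is defined on $(1,1)$.

While reading a block from $(i,b)$, an automaton needs to store its position in the block, the value $b$, and at most $d$ further bits. These bits are first $\langle i\rangle$, and later the part of $\langle f(b)\rangle$ read so far. This takes $O(m^3\log m)$ states.

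Two consecutive blocks determine the pair reached after them. For $\beta(i,f)\beta(i',f')$ it is $(f(i'),f'(f(i')))$, and the claim is clear if one of the blocks is $\flat$. Thus whether a block may be read depends only on the two preceding blocks, or on all of them if there are fewer. Blocks have bounded length and their first letters mark where they begin. It follows that $L$ is strictly locally testable.

(1) Suppose that the words of $L$ reach at most $2^{m/2}$ states of $T$. For states of $T$, write $p\approx_jp'$ if $pz=p'z$ for every product $z$ of $j$ blocks. Each $\approx_j$ is an equivalence, and $\approx_0$ is equality. If $p\approx_{j+1}p'$, then $p\beta\approx_jp'\beta$ for every block $\beta$.

Say that $(p;i,b)$ is *attained* if some word of $L$ beginning with $\flat^{2K}$ leads $T$ to $p$ and sends $(1,1)$ to $(i,b)$. We prove the following statement for $j=K,K-1,\ldots,0$.

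> $(\mathrm H_j)$ There are $i\in[m]$, a set $Y\subseteq[m]$ with $|Y|\ge m/2$, and pairwise $\approx_j$-equivalent states $p_b$, for $b\in Y$, such that every $(p_b;i,b)$ is attained.

The words $\flat^{2K}\beta(1,f)$ reach all the pairs $(1,b)$. By (1), the states of $T$ that they reach are $\approx_K$-equivalent. This proves $(\mathrm H_K)$.

Assume $(\mathrm H_{j+1})$. For each function $f$, the states $p_b\beta(i,f)$ with $b\in Y$ lie in a single class of $\approx_j$. They are reached by words of $L$, so at most $2^{m/2}$ classes arise as $f$ varies. Hence one class arises for a set $W$ of at least $m^m2^{-m/2}$ functions.

If the set $W_b=\{f(b):f\in W\}$ had fewer than $m/2$ elements for every $b\in Y$, we would have
$$|W|<m^m2^{-|Y|}\le m^m2^{-m/2}.$$
Thus $|W_b|\ge m/2$ for some $b\in Y$. For this $b$ and all $f\in W$, the triples $(p_b\beta(i,f);b,f(b))$ are attained, and their first components are $\approx_j$-equivalent. This proves $(\mathrm H_j)$, with $b$ in place of $i$ and $W_b$ in place of $Y$.

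By $(\mathrm H_0)$, there are words $w,w'\in L$ beginning with $\flat^{2K}$ that lead $T$ to the same state $p$ and reach pairs $(i,b)$ and $(i,b')$ with $b\ne b'$. Write $w=\flat^Ky$ and $w'=\flat^Kz$. Since $|z|\ge K$, condition (1) gives
$$pw'=p_0\flat^K(y\flat^K)z=p_0\flat^Kz=p.$$
So $w'$ labels a loop at $p$, and this loop induces an injective partial map on the states of $\mathcal B$.

As $w'$ begins with $\flat$, every word $w(w')^e$ with $e\ge1$ belongs to $L$ and reaches $(i,b')$. All the iterates of the partial map are therefore defined on the base state reached by $w$. By injectivity and finiteness, one of them returns to that state. Hence, for some $e\ge1$, the words $w$ and $w(w')^e$ reach the same state of $\mathcal B*T$. But for any $f$, the continuation $\beta(i,f)\beta(b,f)$ gives a word of $L$ after $w$ and not after $w(w')^e$. This is a contradiction.

(2) Both learners return a reversible base, so part (1) applies. The hypothesis accepts only words whose transitions in $T$ all occur in the transduced sample. Hence every state other than $p_0$ reached by a word of $L$ is the end of a transition used by the sample. There are at least $2^{m/2}$ such states. $\square$

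In particular, taking a one-state base, no complete definite automaton with at most $2^{m/2}$ states has a subautomaton that accepts $L$.

## 5. Conclusions

For non-trivial $\mathbf V$, the sliding window in the decomposition of a language of $\mathbf V*\mathbf{LI}$ can be replaced by a definite transducer of size quasi-polynomial in the order of the syntactic semigroup. Measured by the minimal automaton, no polynomial bound exists, except for the trivial variety and the varieties to which $\mathbf{LI}$ adds no language.

We do not know whether $s^{O(\log s)}$ can be lowered to a polynomial, nor the exact growth of $\log t_{\mathbf V}(n)$ in the third case of Theorem 13. The transducer $T_h$ is prior information about the target, as the value of $k$ is in [6], but it carries much more of it. We have not addressed whether a suitable transducer can itself be inferred from data.
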